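# SMAC Revisited: Exact Map and Cluster Recovery Using a Single Walk Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the exact recovery theorem of Bajaj, Gao, He, Huang and Liang (2018) for simultaneous mapping and clustering. We obtain their condition $p-q\ge c\,k\sqrt{\log(n)/(nt)}$ with an explicit absolute constant, for any number of clusters and down to logarithmic average degree. The proof consists of one crude count of walks and one geometric series. Beyond basic linear algebra, it uses only the inequalities of Markov and Weyl. We also correct the printed rule for choosing the number of eigenvectors, a step that the original proof does not analyze.

## 1. Introduction

Correspondences between images or shapes are usually computed one pair at a time, and many of them are wrong. Map synchronization repairs them by requiring consistency over the whole collection (Huang & Guibas, 2013; Pachauri et al., 2013; Shen et al., 2016). When the collection mixes several categories, these must be found as well. Bajaj et al. (2018) showed that one spectral decomposition solves both problems exactly under a random corruption model.

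However, exact recovery depends on every row of the eigenvector matrix, and their row-wise analysis is long. It combines a refinement of Weyl's inequality, a double series expansion, an encoding of cycles that bounds the spectral norm, and an induction over "summing graphs" that bounds the terms of the series.

In this paper, we replace both combinatorial arguments by a single count that takes three short paragraphs. The perturbation theory reduces to iterating the eigenvector equation.

### 1.1. Motivating Example

We explain informally why a crude count is enough. Take $n$ objects with two points each, in two clusters, and observe each pair with probability $t$. The data matrix is then in effect an $n\times n$ matrix with entries $0,\pm1$. Let $N$ be its noise part, $\mathbf v$ a signal eigenvector, and $\Delta$ the eigengap. We need the entries of $N^\ell\mathbf v$ to grow more slowly than $\Delta^\ell$.

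A moment of such an entry is a sum over walks with, say, $L$ steps in total. A step to a new vertex costs a factor of order $nt$, and a step to an old vertex costs a factor of order $L$. Since the noise is centered, at most half of the steps can be of the first kind. The cost per step is therefore of order $\sqrt{ntL}$. A union bound needs only $L\asymp\log n$, and the hypothesis of the theorem says precisely that $\Delta\gtrsim\sqrt{nt\log n}$.

### 1.2. Approach Overview

We bound the moments of a row of $N^\ell Q$ for an arbitrary orthogonal projector $Q$. The choice $Q=I$ controls the spectral norm of the noise. The projector onto the signal space controls every term in the series for the eigenvectors. Treating this projector as a whole avoids any loss in the dimension of the signal space.

Summing the series shows that any two corresponding points are embedded closer together than any two non-corresponding points. The maps and the clusters both follow from this one fact.

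### 1.3. Related Works

The shortest alternative route we know is the leave-one-out method (Zhong & Boumal, 2018; Abbe et al., 2020). Ling (2022) uses it to obtain the same rate for one cluster on the complete graph. Fan et al. (2023) use it for joint clustering and orthogonal synchronization with exact intra-cluster measurements. That method needs a separate spectral norm bound, $n$ auxiliary eigenproblems, the Davis–Kahan theorem, conditional matrix concentration, and a self-bounding inequality. Our proof uses no auxiliary eigenproblem, concentration theorem or alignment of eigenbases, and it produces the norm bound itself. For recent guarantees on a different algorithm, with one cluster, see Huroyan & Lerman (2026).

Our ingredients have well-known sources.

- Combining a Neumann series for eigenvectors with moment bounds goes back at least to Erdős et al. (2013). Eldridge et al. (2018) developed this approach and applied it to block models of degree $\log^{2+\epsilon}n$. It is also the broad plan of Bajaj et al. (2018).
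- The closest argument is that of Chen et al. (2021), who reach the scale $\sqrt{nt\log n}$ for non-symmetric noise with independent scalar entries. Our comparison matrix $W$ appears there in rank one. Taking the order of the moment inversely proportional to the power also comes from this line of work.
- Separating new steps from repeated ones is the classical moment method, as in Füredi & Komlós (1981).
- Mao & Zhang (2023) use powers of the noise to treat a growing number of clusters, at the price of further logarithmic factors.

Our contribution is to show that the crudest form of the count, applied blockwise to projectors, proves the whole theorem.

### 1.4. Mathematical Notation

For an $nm\times nm$ matrix $A$, we write $A_{ij}$ for its $m\times m$ blocks. Rows are indexed by *points* $x=(i,a)$, where $i$ is an object and $1\le a\le m$. Standard basis vectors are written $\mathbf e_x$ or $\mathbf e_a$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\mathcal F}$ is the Frobenius norm, and $\mathcal P_m$ is the set of $m\times m$ permutation matrices. We put $K=I_m-\frac1m\mathbf 1\mathbf 1^T$.

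Eigenvalues are listed from largest to smallest. Weyl's inequality states that $|\lambda_i(A+B)-\lambda_i(A)|\le\|B\|$ for symmetric $A$ and $B$.

## 2. Algorithm

We recall the algorithm PermSMAC. Its input is a graph with edge set $\mathcal E$ on $n$ objects of $m\ge2$ points each, together with maps $X^{in}_{ij}=(X^{in}_{ji})^T\in\mathcal P_m$ on the edges.

### 2.1. Step I: Clusters and intra-cluster maps

Form the symmetric matrix $X$ with blocks

$$X_{ij}=\begin{cases}X^{in}_{ij}-\frac1m\mathbf 1\mathbf 1^T&(i,j)\in\mathcal E,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

Choose the number of eigenvectors by the largest eigengap (see Remark 2):

$$r=\operatorname*{argmax}_{m\le i<nm}\ \big(\lambda_i(X)-\lambda_{i+1}(X)\big).\tag{2}$$

Let $U\in\mathbb R^{nm\times r}$ contain $r$ leading orthonormal eigenvectors, and let $U_i$ consist of the $m$ rows of object $i$. For all $i,j$, compute

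$$X^*_{ij}=\operatorname*{argmin}_{\Pi\in\mathcal P_m}f_{ij}(\Pi),\qquad f_{ij}(\Pi)=\|\Pi U_i-U_j\|_{\mathcal F}^2.\tag{3}$$

Finally, run single-linkage clustering with the distances $f_{ij}(X^*_{ij})$ until $\lfloor r/(m-1)\rfloor$ groups remain.

### 2.2. Step II: Inter-cluster maps

Pick a representative $i_s$ in each cluster $c_s$. The map between $c_s$ and $c_{s'}$ is the $\Pi\in\mathcal P_m$ that maximizes

$$\sum_{i\in c_s,\ j\in c_{s'},\ (i,j)\in\mathcal E}\big\langle \Pi,\ X^*_{j\,i_{s'}}X^{in}_{ij}X^*_{i_s i}\big\rangle.\tag{4}$$

## 3. Analysis

Section 3.1 fixes the model, which is that of Bajaj et al. (2018). Section 3.2 states the results. Complete proofs are in the supplemental material below.

### 3.1. Model for Analysis

**Clusters and observation graph.** The $n=kn_0$ objects form $k\ge2$ clusters of size $n_0$. Each pair of distinct objects is an edge independently with probability $t>0$.

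**Map model.** Points are labelled so that all true maps are the identity. Given the graph, the input maps on different edges are independent. The map $X^{in}_{ij}$ is set to $I_m$ with probability $p$ inside a cluster, and with probability $q<p$ between clusters. Otherwise it is a random permutation matrix with mean $\frac1m\mathbf 1\mathbf 1^T$. Its distribution need not be uniform.

### 3.2. Map and Cluster Recovery

**Theorem 3.1 (Clusters and intra-cluster maps).** *Let $g\ge\log_2n$ be an integer, and suppose that*

$$p-q\ \ge\ 256\,k\sqrt{\frac{g}{nt}}.\tag{5}$$

*Then, with probability at least $1-2nm\,8^{-g}$, rule (2) gives $r=k(m-1)$, Step I returns the true clusters, and $X^*_{ij}=I_m$ for all $i,j$ in a common cluster.*

**Remark 1.** Take $g=\lceil\log_2n\rceil\le2\log n$. This gives Theorem 3.1 of Bajaj et al. (2018), with $c_{\rm intra}=256\sqrt2$ and failure probability at most $2m/n^2$. The parameters $k,p,q,t$ may all depend on $n$, and their assumption $t=\Omega(\log(n)/n)$ is implied by (5). The factor $m$ in the failure probability is also present in the original analysis (Lemma 3.1 of their supplement). Taking $g=\lceil\log_2(nm)\rceil$ covers every $m$, and changes only the constant when $m$ is polynomial in $n$.

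**Remark 2.** The original proof takes $r=k(m-1)$ as given. The printed algorithm instead divides the gap in (2) by $|\lambda_i|+|\lambda_{i+1}|$, or by $\lambda_i+\lambda_{i+1}$ in the pseudocode. With either denominator the theorem is false, as Section D.3 shows. Theorem 3.1 covers the algorithm with $r=k(m-1)$ given, and also shows that deleting the denominator recovers this value from the data.

For completeness we include the companion result for Step II. Its proof is a Chernoff bound, as in the original paper.

**Theorem 3.2 (Inter-cluster maps).** *Suppose in addition that $q\ge5k\sqrt{g/(n^2t)}$. Then, with probability at least $1-3nm\,8^{-g}$, Step I succeeds and Step II returns all the true inter-cluster maps.*

## 4. Conclusions

The recovery condition for SMAC leaves a factor $\sqrt{\log n}$ for each multiplication by the noise. This is enough to let a walk return to any vertex it has already visited, so the shapes of the walks never have to be classified. The count uses only independence, centering and the sizes of the blocks.

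---

# Supplemental Material

## A. Organization

Section B turns bounds on powers of the noise into a separation of the rows of $U$. Section C proves those bounds by counting walks. Section D deduces the theorems.

## B. Stability in the Deterministic Setting

### B.1. Key Lemma

**Lemma B.1 (Separating the rows).** *Let $\rho,\mu>0$. Let $M$ be positive semidefinite of rank $r$ with $\lambda_r(M)\ge8\rho$, and let $P$ be the orthogonal projector onto its range. Let $N$ be symmetric, with*

$$\|N\|\le\rho,\qquad \|\mathbf e_x^TN^\ell P\|\le\mu\rho^\ell\quad\text{for all }x\text{ and all }\ell\ge1.\tag{6}$$

*Let $U$ contain $r$ leading orthonormal eigenvectors of $M+N$, and let $\mathbf u_x=\mathbf e_x^TU$. Then*

$$\begin{aligned}\|\mathbf u_x-\mathbf u_y\|&\le\tfrac{8}{21}\mu&&\text{if }P\mathbf e_x=P\mathbf e_y,\\ \|\mathbf u_x-\mathbf u_y\|&\ge\tfrac{10}{21}\mu&&\text{if }\|P\mathbf e_x-P\mathbf e_y\|\ge\mu.\end{aligned}$$

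### B.2. Proof of Lemma B.1

Write $(M+N)U=U\Sigma$ with $\Sigma$ diagonal. By Weyl's inequality, the diagonal entries of $\Sigma$ are at least $7\rho$. With $W=MU\Sigma^{-1}$, we have

$$U=W+NU\Sigma^{-1},\qquad W=PW.\tag{7}$$

Thus $\|U-W\|\le\frac17$, and the $r$ singular values of $W$ lie in $[\frac67,\frac87]$. In particular, the columns of $W$ span the $r$-dimensional range of $P$, so

$$\tfrac67\|P\mathbf z\|\le\|\mathbf z^TW\|\le\tfrac87\|P\mathbf z\|\qquad\text{for every }\mathbf z.\tag{8}$$

Substitute (7) into itself repeatedly. The remainder $N^\ell U\Sigma^{-\ell}$ has norm at most $7^{-\ell}$, so $U-W=\sum_{\ell\ge1}N^\ell PW\Sigma^{-\ell}$. By (6),

$$\|\mathbf e_x^T(U-W)\|\le\sum_{\ell\ge1}\mu\rho^\ell\cdot\tfrac87\cdot(7\rho)^{-\ell}=\tfrac4{21}\mu.$$

Hence $\|\mathbf u_x-\mathbf u_y\|$ is within $\frac8{21}\mu$ of $\|(\mathbf e_x-\mathbf e_y)^TW\|$. By (8), the latter is $0$ in the first case and at least $\frac{18}{21}\mu$ in the second. ∎

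## C. Stability in the Randomized Setting

### C.1. Key Lemmas

In this section, $N$ is a random symmetric $nm\times nm$ matrix whose blocks $N_{ij}$, $i\le j$, are independent and satisfy

$$\|N_{ij}\|\le2,\qquad \mathbb E\|N_{ij}\|\le2t,\qquad \mathbb EN_{ij}=0\ \text{ when }i\ne j.\tag{9}$$

**Lemma C.1 (Counting walks).** *Let $Q$ be a fixed orthogonal projector whose blocks have norm at most $\beta$. Let $h,\ell\ge1$ be integers with $L:=2h\ell\le nt$. Then, for every point $x$,*

$$\mathbb E\|\mathbf e_x^TN^\ell Q\|^{2h}\le\beta^h(16\,ntL)^{h\ell}.$$

**Lemma C.2 (Controlling all powers).** *Let $P$ be a fixed orthogonal projector whose blocks have norm at most $1/n_0$, where $1\le n_0\le n$. Let $g$ be a positive integer with $\log_2n\le g\le nt/4$. Then (6) holds for $\rho=32\sqrt{ntg}$ and $\mu=n_0^{-1/2}$ with probability at least $1-2nm\,8^{-g}$.*

### C.2. Proof of Lemma C.1

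Let $x=(i,a)$. A *walk* is any sequence $w=(w_0,\dots,w_\ell)$ in $\{1,\dots,n\}$ with $w_0=i$. Put $N_w=N_{w_0w_1}\cdots N_{w_{\ell-1}w_\ell}$. Then

$$\|\mathbf e_x^TN^\ell Q\|^2=\mathbf e_x^TN^\ell QN^\ell\mathbf e_x=\sum_{w,w'}\mathbf e_a^TN_w\,Q_{w_\ell w'_\ell}\,N_{w'}^T\mathbf e_a.$$

The $h$-th power of this sum has one term for each list of $2h$ walks. Read the $L$ steps of a list in order. Call a step *fresh* if it arrives at a vertex not seen before, where $i$ counts as seen from the start. Let $\nu$ be the number of fresh steps. They use $\nu$ distinct unordered pairs of distinct vertices, and hence $\nu$ independent centered blocks.

If one of these pairs is used by no other step, the term is linear in the corresponding block and has expectation zero. So only lists with $\nu\le L/2$ contribute. For such a list, bound each block of $Q$ by $\beta$ and the block of each non-fresh step by $2$. By (9), the expected absolute value of the term is at most $\beta^h2^{L-\nu}(2t)^\nu=\beta^h2^Lt^\nu$.

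There are at most $2^L$ choices for the positions of the fresh steps. Each fresh step has at most $n$ possible destinations. Every other step has at most $L$, because it arrives at a vertex already seen. Since $L\le nt$, the total is at most

$$2^L\max_{\nu\le L/2}\ n^\nu L^{L-\nu}\cdot\beta^h2^Lt^\nu\ =\ \beta^h4^L(ntL)^{L/2}.\qquad∎$$

### C.3. Proof of Lemma C.2

First apply Lemma C.1 with $Q=I$, $\beta=h=1$ and $\ell=g$, and sum over the rows:

$$\mathbb E\|N\|^{2g}\le\mathbb E\|N^g\|_{\mathcal F}^2\le nm\,(32\,ntg)^g=nm\,8^{-g}(\rho/2)^{2g}.$$

By Markov's inequality, $\|N\|\le\rho/2$ except with probability at most $nm\,8^{-g}$. This event already gives (6) for all $\ell>g$, because then $(\rho/2)^\ell\le\rho^\ell/n\le\mu\rho^\ell$.

For $\ell\le g$, apply Lemma C.1 with $Q=P$, $\beta=\mu^2$ and $h=\lceil g/\ell\rceil$. Here $g\le h\ell\le2g$, so $L\le4g\le nt$. Markov's inequality gives

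$$\Pr\big[\|\mathbf e_x^TN^\ell P\|>\mu\rho^\ell\big]\le\Big(\frac{64\,ntg}{\rho^2}\Big)^{h\ell}\le16^{-g}.$$

Summing over the $nmg$ pairs $(x,\ell)$ adds at most $nmg\,16^{-g}\le nm\,8^{-g}$ to the failure probability. ∎

## D. Proof of the Exact Recovery Conditions

### D.1. Proof of Theorem 3.1

**Signal and noise.** Let $Z\in\{0,1\}^{n\times n}$ have entry $1$ exactly when the two objects share a cluster, diagonal included. Put

$$P=\tfrac1{n_0}Z\otimes K,\qquad\Delta=(p-q)\,tn_0,\qquad M=\Delta P+qnt\,\big(\tfrac1n\mathbf 1\mathbf 1^T\otimes K\big).$$

The matrix $P$ is an orthogonal projector of rank $k(m-1)$, and its blocks have norm at most $1/n_0$. The matrix in parentheses projects onto an $(m-1)$-dimensional subspace of the range of $P$. So $M$ has the same range as $P$, and

$$\lambda_i(M)=\begin{cases}\Delta+qnt&i<m,\\ \Delta&m\le i\le k(m-1),\\ 0&i>k(m-1).\end{cases}\tag{10}$$

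The block $M_{ij}$ is $tpK$ inside a cluster and $tqK$ between clusters, so $M_{ij}=\mathbb EX_{ij}$ for $i\ne j$. Also, $X_{ij}=X^{in}_{ij}K$ has norm $1$ on an edge, and $X_{ij}=0$ otherwise. Hence $N=X-M$ satisfies (9).

Let $\rho=32\sqrt{ntg}$ and $\mu=n_0^{-1/2}$. Condition (5) says that $\Delta\ge8\rho$. It also forces $nt\ge4g$, since $p-q\le1$. By Lemma C.2, the bounds (6) hold with probability at least $1-2nm\,8^{-g}$. Assume them from now on.

**Rank.** By (10) and Weyl's inequality, the gap of $X$ at $i=k(m-1)\ge m$ is at least $\Delta-2\rho\ge6\rho$. Every other gap with $i\ge m$ is at most $2\rho$. So (2) returns $r=k(m-1)$.

**Rows.** Call $x=(i,a)$ and $y=(j,b)$ *twins* if $i$ and $j$ share a cluster and $a=b$. We have $P\mathbf e_x=\frac1{n_0}\mathbf 1_c\otimes K\mathbf e_a$, where $\mathbf 1_c$ is the indicator vector of the cluster of $i$. Therefore

$$n_0\|P\mathbf e_x-P\mathbf e_y\|^2=\begin{cases}0&\text{for twins},\\ 2&\text{in the same cluster with }a\ne b,\\ 2(1-\frac1m)\ge1&\text{in different clusters.}\end{cases}$$

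By Lemma B.1, $\|\mathbf u_x-\mathbf u_y\|<\mu/2$ for twins, and $\|\mathbf u_x-\mathbf u_y\|>\mu/2$ for all other pairs.

**Maps.** If $\Pi\mathbf e_a=\mathbf e_{\pi(a)}$, then

$$f_{ij}(\Pi)=\sum_{a=1}^m\|\mathbf u_{(i,a)}-\mathbf u_{(j,\pi(a))}\|^2.$$

Let $i$ and $j$ share a cluster. The $a$-th summand is below $\mu^2/4$ if $\pi(a)=a$, and above $\mu^2/4$ otherwise. So $I_m$ is the unique minimizer, and $f_{ij}(X^*_{ij})<m\mu^2/4$.

**Clusters.** If $i$ and $j$ lie in different clusters, every summand exceeds $\mu^2/4$, so $f_{ij}(X^*_{ij})>m\mu^2/4$. Thus every intra-cluster distance is smaller than every inter-cluster distance. Single linkage completes all merges inside the true clusters before any other merge. It stops at $r/(m-1)=k$ groups, which are therefore the true clusters. ∎

### D.2. Proof of Theorem 3.2

For two true clusters, let $C$ be the sum of the input maps on the edges between them. When Step I succeeds, (4) equals $\langle\Pi,C\rangle$. Its unique maximizer is $I_m$ provided that $C(a,a)>C(a,b)$ for all $a\ne b$.

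The difference $C(a,a)-C(a,b)$ is a sum of $n_0^2$ independent variables $\xi\in\{0,\pm1\}$, one for each pair of objects, with $\mathbb E\xi=tq$ and $\mathbb E\xi^2\le t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{-q\xi/2}\le e^{-tq^2/4}$. By Markov's inequality,

$$\Pr[C(a,a)\le C(a,b)]\le e^{-n_0^2tq^2/4}\le e^{-25g/4}\le64^{-g}.$$

Put $\delta=nm\,8^{-g}$. We may assume $\delta\le1$, since otherwise there is nothing to prove. A union bound over pairs of clusters and pairs $a\ne b$ gives $k^2m^2\,64^{-g}\le\delta^2\le\delta$. Adding the failure probability $2\delta$ of Step I completes the proof. ∎

### D.3. Proof of the Claim in Remark 2

This section is not used in the proofs above. Take $k=2$, $p=1$, $q=0$ and $t=\frac12$, so that the recovery condition holds for large $n$.

Choose $\lfloor n/6\rfloor$ disjoint sets of six objects. Independently, each set induces exactly three disjoint edges with probability at least $2^{-15}$. So some set does with high probability. Each of these three edges contributes the eigenvalue $1$, with multiplicity $m-1$, to the corresponding principal submatrix of $X$. Hence $X$ is positive definite on a subspace of dimension $3(m-1)$ and has at least that many positive eigenvalues.

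With either denominator, the normalized gap between two positive eigenvalues is less than $1$. Since $X\mathbf 1=0$, the last positive eigenvalue is followed by $0$, and the normalized gap there equals $1$. The printed rule therefore selects $r\ge3(m-1)$ and asks for at least three clusters, although there are only two. ∎
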